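\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem*{notation}{Notation}
\newtheorem*{claim}{Claim}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Mon}{\mathbb{M}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\post}{\mathsf{post}}
\newcommand{\wid}{\mathsf{wd}}
\newcommand{\ran}{\operatorname{ran}}

\title{Amount of Randomization in Automata on Infinite Strings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A probabilistic B\"uchi automaton (PBA) can recognize a language that is not $\omega$-regular. We ask how many coins it must toss to do so. Given a PBA with $s$ states, let $r(n)$ be the largest expected number of random transitions that it takes on an input of length $n$. We prove that $r(n)$ is bounded, or is linear, or lies between $n/(\log n)^{s-2}$ and $n/\log^{(s-2)}n$ up to constant factors, where $\log^{(k)}$ is the $k$-fold iterated logarithm. For every $s\geq3$ both ends of this range are attained, over an alphabet of $s-1$ letters. It follows that a PBA with $r(n)=O(n^{1-\epsilon})$ for some $\epsilon>0$ recognizes an $\omega$-regular language, under both the probable and the almost-sure semantics. Next, we show that each of the rates $n/(\log n)^k$, $n/\log^{(k)}n$ ($k\geq 1$) and $n$ is necessary and sufficient for some language. Finally, deciding which of the three cases holds for a rational PBA is PSPACE-complete, while within the middle case it is undecidable whether $r(n)=O(n/\log n)$.
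\end{abstract}

\section{Introduction}

Probabilistic B\"uchi automata (PBAs) \cite{BG05} are finite state machines that read an infinite input and may toss coins to choose their moves. They serve as models of randomized reactive systems and of run-time monitors. A PBA $\cB$ defines two languages. Its \emph{probable semantics} $\cL_{>0}(\cB)$ collects the inputs accepted with positive probability, and its \emph{almost-sure semantics} $\cL_{=1}(\cB)$ collects those accepted with probability $1$. Neither language need be $\omega$-regular, and emptiness of the first is undecidable \cite{BG05,BBG08}.

Chadha, Sistla and Viswanathan \cite{CSV11} showed that this extra power disappears for \emph{hierarchical} PBAs. In such an automaton every coin toss has a chance of moving the run to a higher level, from which it never returns. A hierarchical PBA therefore tosses a bounded number of coins in expectation, however long it runs. A general PBA may toss at every step. This suggests treating randomness as a resource and asking what lies between the two. Are $\log n$ tosses in the first $n$ steps enough for a non-regular language? Are $\sqrt n$ tosses? Can a finite automaton consume randomness at such rates at all?

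We answer these questions. Let $r_\cB(n)$ be the maximum, over inputs of length $n$, of the expected number of tosses of $\cB$, and let $\log^{(k)}$ be the $k$-fold iterated logarithm. Our results fall under three themes. The first is the growth of $r_\cB$, which has two gaps.
\begin{enumerate}
\item[(A)] If $\cB$ has $s$ states, then $r_\cB(n)=O(1)$, or $r_\cB(n)=\Theta(n)$, or $s\geq3$ and there are $c,c'>0$, depending on $\cB$, such that for all large $n$
\[
 c\,\frac{n}{(\log n)^{s-2}}\ \leq\ r_\cB(n)\ \leq\ c'\,\frac{n}{\log^{(s-2)}n}.
\]
Which case holds depends only on which transitions have positive probability.
\item[(B)] For every $s\geq3$, each of the two bounds in (A) is attained by a PBA with $s$ states and $s-1$ letters that uses only fair coins.
\end{enumerate}
Thus the same number $s-2$ appears once as a power of the logarithm and once as a number of iterations, and it is optimal in both places. With three states, the possible rates are exactly $O(1)$, $\Theta(n/\log n)$ and $\Theta(n)$.

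The second theme is the amount of randomness that a language requires. A non-regular language needs a nearly linear number of tosses, and above this threshold there are two infinite hierarchies.
\begin{enumerate}
\item[(C)] If $\cB$ has $s$ states and $r_\cB(n)=o(n/(\log n)^{s-2})$, then $\cL_{>0}(\cB)$ and $\cL_{=1}(\cB)$ are $\omega$-regular.
\item[(D)] Let $g(n)$ be $n/(\log n)^k$ or $n/\log^{(k)}n$ with $k\geq1$, or let $g(n)=n$. Under either semantics there is a language that is recognized with $O(g(n))$ tosses, and for which every PBA needs $\Omega(g(n))$ tosses.
\end{enumerate}

The third theme is algorithmic, and concerns PBAs with rational probabilities.
\begin{enumerate}
\item[(E)] Membership in each of the three cases of (A) is PSPACE-complete.
\item[(F)] For every $k\geq1$, emptiness of $\cL_{>0}(\cB)$ remains $\mathbf\Sigma^0_2$-hard for PBAs with $r_\cB(n)=O(n/(\log n)^k)$.
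\item[(G)] It is undecidable whether $r_\cB(n)=O(n/\log n)$, even when $r_\cB$ is known to be unbounded and sublinear.
\end{enumerate}
As we shall see, $r_\cB$ is unbounded exactly when some input causes infinitely many tosses with positive probability. This has the form of a non-emptiness question under the probable semantics, so the decidability in (E) is a special feature of counting tosses.

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:growth} proves (A) and (B), and Section~\ref{sec:limited} proves (C)--(G). Section~\ref{sec:conc} lists some questions that remain.

\medskip\noindent{\bf Related Work.}
Earlier sufficient conditions for regularity include uniformity \cite{BG05} and hierarchy \cite{CSV11}. L\"oding and Pirogov \cite{LP20} extended the second to \emph{flat} PBAs, in which no state has two different cycles on the same word, and to further classes defined by ambiguity. They showed that a flat PBA almost surely tosses finitely often. The step from finitely many tosses to regularity is taken from \cite{CSV11,LP20}. What (C) adds is that a nearly linear bound already forces finitely many tosses, whatever the structure of the automaton. To our knowledge the growth of $r_\cB$ has not been studied before.

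The corresponding resource for nondeterministic automata goes back to Kintala and Wotschke \cite{KW80}. Simon \cite{Sim90} gave, for every $k\geq1$, an automaton that needs $\Theta(n^{1/k})$ nondeterministic moves on words of length $n$. By (A), no such rate with $k\geq2$ occurs for random moves.

Our algebraic tool is a variant of the Markov monoid of Fijalkow, Gimbert, Kelmendi and Oualhadj \cite{FGKO15}, which descends from the stabilization technique of Leung and Simon \cite{Leu91,Sim94}. Lemma~\ref{lem:bounded} is analogous to the lower bound lemma that \cite{FGKO15} proves for leaktight automata. Fijalkow \cite{Fij17} relates that monoid to speeds of convergence. The idea of bounding the nesting of stabilizations to obtain polynomial space is Kirsten's \cite{Kir05}. The Markov monoid is incomplete for its original purpose, the undecidable value~1 problem; our variant records the toss-free runs, and determines the case in (A) for every automaton. Finally, one can view tosses as rewards in a blind Markov decision process. Results on long-run averages in such processes \cite{CSZ22} concern the linear term of the total reward, whereas we are interested in what happens when this term vanishes.

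\section{Preliminaries}\label{sec:prelim}

\noindent{\bf Words and growth rates.}
Alphabets are finite, and $\varepsilon$ is the empty word. A word $v$ is a \emph{factor} of $w$ if $w=w_1vw_2$. For $y\geq1$ we put $\log y=\max(1,\log_2y)$, $\log^{(0)}y=y$ and $\log^{(j+1)}y=\log(\log^{(j)}y)$. These functions are nondecreasing, and $1\leq\log^{(j)}y\leq y$. If $m=\Theta(\log n)$, then $\log^{(j)}m=\Theta(\log^{(j+1)}n)$. Bounds written with $O$, $\Omega$ and $\Theta$ hold for all large $n$, with constants that may depend on the automaton.

\medskip\noindent{\bf Finite monoids.}
An element $e$ of a monoid is \emph{idempotent} if $ee=e$. We use two standard facts about a finite monoid. There is a $\nu\geq1$ such that the $\nu$th power of every element is idempotent. Also, by Ramsey's theorem, there is a $K$ such that every sequence of $K$ elements has a non-empty contiguous segment whose product is idempotent.

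\subsection{Probabilistic B\"uchi automata}

\begin{defi}
A \emph{PBA} over $\Sigma$ is a tuple $\cB=(Q,q_0,Q_f,\delta)$. Here $Q$ is a finite set of states, $q_0$ is the initial state, $Q_f$ is the set of final states, and $\delta$ assigns a stochastic $Q\times Q$ matrix $\delta_a$ to each $a\in\Sigma$. It is \emph{rational} if all the entries are rational.
\end{defi}

\begin{notation}
For $u=a_1\cdots a_n$ let $\delta_u=\delta_{a_1}\cdots\delta_{a_n}$. We write $\delta_u(q,C)=\sum_{q'\in C}\delta_u(q,q')$ and $\post(q,u)=\{q'\mid\delta_u(q,q')>0\}$.
\end{notation}

A \emph{run} on a word is a sequence of states that follows transitions of positive probability. An input $\alpha\in\Sigma^\omega$ induces the usual probability measure on the runs from $q_0$. A run is \emph{accepting} if it visits $Q_f$ infinitely often, and \emph{rejecting} otherwise. We have $\alpha\in\cL_{>0}(\cB)$ if the accepting runs have positive measure, and $\alpha\in\cL_{=1}(\cB)$ if they have measure $1$.

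A \emph{sink} is a state that every letter fixes. A \emph{finite probabilistic monitor} (FPM) is a PBA whose only non-final state is a sink different from $q_0$, called the \emph{reject state}. A PBA is \emph{hierarchical} if its states can be given levels so that, for all $q$ and $a$, the set $\post(q,a)$ has no state below the level of $q$ and at most one state at that level.

\begin{prop}[\cite{CSV11}]\label{prop:csv}\leavevmode
\begin{enumerate}
\item Under the probable semantics, hierarchical PBAs recognize exactly the $\omega$-regular languages.
\item Under the almost-sure semantics, the languages of hierarchical PBAs and the $\omega$-regular languages of arbitrary PBAs both coincide with the languages of finite deterministic B\"uchi automata.
\item For rational PBAs, emptiness of $\cL_{>0}(\cB)$ is complete for the level $\mathbf\Sigma^0_2$ of the arithmetical hierarchy.
\end{enumerate}
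\end{prop}

\subsection{Counting tosses}

\begin{defi}
A run \emph{tosses} whenever it reads a letter $a$ in a state $q$ with $|\post(q,a)|\geq2$. Let $t(q,u)$ be the expected number of tosses on the word $u$ when starting from $q$. The \emph{randomness} of $\cB$ is the function
\[ r_\cB(n)=\max\{t(q_0,u)\mid |u|\leq n\}. \]
\end{defi}

By the chain rule, the entropy of the run from $q$ on $u$ is within constant factors of $t(q,u)$. So measuring randomness by entropy would give the same growth rates.

\section{Growth of randomness}\label{sec:growth}

This section proves the following theorem and shows that it is optimal. Final states play no role in it, so it applies equally to probabilistic automata on finite words.

\begin{thm}\label{thm:main}
Every PBA $\cB$ with $s$ states is of exactly one of the following kinds.
\begin{enumerate}
\item \emph{Bounded:} $r_\cB(n)=O(1)$.
\item \emph{Intermediate:} $s\geq3$, $r_\cB(n)=\Omega(n/(\log n)^{s-2})$ and $r_\cB(n)=O(n/\log^{(s-2)}n)$.
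\item \emph{Linear:} $r_\cB(n)=\Theta(n)$.
\end{enumerate}
The kind depends only on $q_0$ and the sets $\post(q,a)$.
\end{thm}

Deleting unreachable states only strengthens the bounds, and an automaton with one state never tosses. So we fix a PBA $\cB$ with $s\geq2$ states, all reachable. We also fix $x\in(0,\frac12]$ that is at most every positive transition probability.

We will define finite monoids $\Mon_0\subseteq\Mon_1\subseteq\cdots$ and a property of them called tameness. The theorem then follows from three facts, which are summarized in Figure~\ref{fig:kinds}.
\begin{itemize}
\item If $\Mon_h$ is not tame, then $r_\cB(n)=\Omega(n/(\log n)^h)$ (Lemma~\ref{lem:lower}).
\item If $\Mon_{s-2}$ is tame, then $r_\cB$ is bounded (Lemma~\ref{lem:bounded}).
\item If $\Mon_0$ is tame, then $r_\cB(n)=O(n/\log^{(s-2)}n)$ (Lemma~\ref{lem:sublinear}).
\end{itemize}

\begin{figure}[t]
\centering\small
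\begin{tabular}{|l|l|l|l|}
\hline
Kind & Criterion & Randomness & Languages\\
\hline
Bounded & $\Mon_{s-2}$ tame & $O(1)$ & $\omega$-regular\\
\hline
Intermediate & $\Mon_0$ tame, $\Mon_{s-2}$ not & $n/(\log n)^{s-2}$ to $n/\log^{(s-2)}n$ & may be non-regular\\
\hline
Linear & $\Mon_0$ not tame & $\Theta(n)$ & may be non-regular\\
\hline
\end{tabular}
\caption{The three kinds of PBAs with $s\geq2$ states, all reachable.}
\label{fig:kinds}
\end{figure}

\subsection{Profiles and lower bounds}

Until its first toss, a run is determined by the input. Hence either every run from $q$ on $u$ tosses, or there is only one run and it does not toss. In the second case we let $D_u(q)$ be its last state. This defines a partial function $D_u$ on $Q$, and $D_{uv}=D_v\circ D_u$.

\begin{defi}
A \emph{profile} is a pair $(M,D)$ of a relation $M\subseteq Q\times Q$ and a partial function $D$ on $Q$, such that $M(q)\neq\emptyset$ for all $q$, and $M(q)=\{D(q)\}$ whenever $D(q)$ is defined. Profiles form a finite monoid under componentwise composition, from left to right. The profile of a word $u$ is
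\[ [u]=(\{(q,q')\mid\delta_u(q,q')>0\},\,D_u). \]
\end{defi}

Clearly $[uv]=[u][v]$. Let $e=(M,D)$ be an idempotent profile, and let $R=\ran D$ be the range of $D$. Then $D$ fixes every state of $R$. We call $e$ \emph{absorbing} if $M(q)\cap R\neq\emptyset$ for all $q$. In that case
\[ e^\sharp=(M\cap(Q\times R),\,D) \]
is again a profile. Intuitively, it describes the result of repeating $e$ until nearly all the probability has reached $R$.

If $e$ is not absorbing, then it has a \emph{trap}, that is, a non-empty set $C$ with $M(C)\subseteq C$ on which $D$ is nowhere defined. Indeed, take $C=M(q)$ disjoint from $R$. Then $M(C)=C$ by idempotence, and if $D(q')$ were defined for some $q'\in C$, it would lie in $C\cap R$.

\begin{defi}
Let $\Mon_0=\{[u]\mid u\in\Sigma^*\}$. Let $\Mon_{h+1}$ be the monoid generated by $\Mon_h$ and the profiles $e^\sharp$, where $e$ ranges over the absorbing idempotents of $\Mon_h$. We say that $\Mon_h$ is \emph{tame} if all its idempotents are absorbing.
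\end{defi}

If $\Mon_h$ is tame, so is $\Mon_{h'}$ for every $h'\leq h$. To connect profiles with probabilities, we say for $c\in(0,1]$ that a word $u$ \emph{$c$-covers} $(M,D)$ if $D_u=D$ and $\delta_u(q,q')\geq c$ for all $(q,q')\in M$. This notion has the following properties.
\begin{enumerate}
\item[(C1)] The word $u$ $x^{|u|}$-covers $[u]$.
\item[(C2)] If $u$ $c$-covers $\pi$ and $u'$ $c'$-covers $\pi'$, then $uu'$ $cc'$-covers $\pi\pi'$.
\item[(C3)] If $u$ $c$-covers an absorbing idempotent $e=(M,D)$, then for every $i\geq1$ the word $u^i$ $c$-covers $e^\sharp$, and $\delta_{u^i}(q,\ran D)\geq1-(1-c)^i$ for all $q$.
\end{enumerate}
The first two are immediate. The third holds because $u$ leads from any state into $\ran D$ with probability at least $c$, and fixes each state of $\ran D$ with probability $1$.

The next lemma says that $h$ nested repetitions achieve exponentially small error with words whose length is a polynomial of degree $h$.

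\begin{lem}\label{lem:realize}
For every $(M,D)\in\Mon_h$ there are $c>0$ and words $u_1,u_2,\ldots$ with $|u_m|=O(m^h)$ such that $u_m$ $c$-covers $(M,D)$ and $\delta_{u_m}(q,M(q))\geq1-2^{-m}$ for all $q$.
\end{lem}
\begin{proof}
For the profile $[u]$ take $u_m=u$. If $(u_m)$ and $(u'_m)$ work for two profiles, then $(u_{m+1}u'_{m+1})$ works for their product.

It remains to consider $e^\sharp$, where $e=(M,D)$ is an absorbing idempotent of $\Mon_{h-1}$. Let $c$ and $(u_m)$ work for $e$. Put $i=\lceil(m+1)/c\rceil$ and $m'=m+1+i$. The word $(u_{m'})^i$ has length $O(m^h)$, and it $c$-covers $e^\sharp$ by (C3). A run from $q$ on this word ends outside $\ran D$ with probability at most $(1-c)^i\leq2^{-m-1}$. The probability that some copy of $u_{m'}$ connects a pair of states outside $M$ is at most $i2^{-m'}\leq2^{-m-1}$. If neither event occurs, the run ends in $M^i(q)\cap\ran D=M(q)\cap\ran D$.
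\end{proof}

Concatenating words with summable errors, as in the strongly asymptotic words of \cite{CSV11}, keeps a run in a trap forever.

\begin{lem}\label{lem:lower}
If $\Mon_h$ is not tame, then there are an input $\alpha\in\Sigma^\omega$ and a function $g(n)=\Omega(n/(\log n)^h)$ such that, with positive probability, the run on $\alpha$ makes at least $g(n)$ tosses in its first $n$ steps for every $n$. In particular, $r_\cB(n)=\Omega(n/(\log n)^h)$.
\end{lem}
\begin{proof}
Take an idempotent of $\Mon_h$ with a trap $C$, and let $(u_m)$ be given by Lemma~\ref{lem:realize}. A run on $u_m$ that starts in $C$ tosses at least once, and ends in $C$ with probability at least $1-2^{-m}$. Choose $u$ with $\delta_u(q_0,C)>0$. Let $m_i=\lceil2\log(i+1)\rceil$ and $\alpha=uu_{m_1}u_{m_2}\cdots$. With probability at least
\[ \delta_u(q_0,C)\prod_{i\geq1}\bigl(1-(i+1)^{-2}\bigr)>0 \]
the run begins every $u_{m_i}$ in $C$, and so tosses in every one of them. The first $N$ of these factors have total length $O(N(\log N)^h)$. We can therefore take $g(n)$ to be the number of factors completed within $n$ steps.
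\end{proof}

\subsection{Upper bounds}

Both upper bounds are proved by induction on the following quantity.

\begin{defi}
The \emph{width} of a word $u$ is $\wid(u)=|\ran D_u|$.
\end{defi}

If $v$ is a factor of $w$, then $\wid(v)\geq\wid(w)$. The empty word has width $s$. If $\wid(u)=s$, then $D_u$ is a permutation and no run on $u$ tosses. If $\Mon_0$ is tame, then every word has width at least $1$, since an idempotent power of the profile of a word of width $0$ is not absorbing.

\begin{lem}\label{lem:quiet}
If $w=w_1vw_2$ and $\wid(v)=\wid(w)$, then $D_{w_2}$ is defined on all of $\ran D_v$.
\end{lem}
\begin{proof}
The set $D_{w_2}(\ran D_v)=\ran D_{vw_2}$ has at least $\wid(w)=|\ran D_v|$ elements.
\end{proof}

\begin{notation}
Let $1\leq k<s$ and $\wid(w)\geq k$. A \emph{block} is a word of width $k$ all of whose proper prefixes have larger width. By repeatedly removing the shortest prefix of width $k$, we write $w$ as a sequence of blocks followed by a word of width larger than $k$. Let $K$ be the Ramsey constant of the monoid of profiles. Collecting the blocks $K$ at a time, we get
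\[ w=g_1\cdots g_Ng'. \]
Each $g_i$ consists of $K$ blocks and is called a \emph{group}. The remainder $g'$ consists of fewer than $K$ blocks and the final word of larger width. We call $g_1,\ldots,g_N,g'$ the \emph{pieces} of $w$. Every piece is a concatenation of at most $K$ words of width larger than $k$ and at most $K$ letters. Every factor of $w$ that contains a block has width exactly $k$.
\end{notation}

\begin{lem}\label{lem:groups}
Let $\Mon_h$ be tame, let $\gamma>0$, and select some of the groups of $w$. Suppose that for each selected group $g=v_1\cdots v_K$,
\begin{enumerate}
\item $t(q,g)\leq A$ for all $q$, and
\item each block $v_i$ $c_i$-covers a profile in $\Mon_h$, where $c_1\cdots c_K\geq\gamma$.
\end{enumerate}
Then a run on $w$, from any state, makes at most $A/\gamma$ tosses in expectation within the selected groups.
\end{lem}
\begin{proof}
Say that the run is \emph{settled} at a position if $D_{w'}(q)$ is defined, where $q$ is its current state and $w'$ is the unread part of $w$. A settled run stays settled and does not toss.

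By the choice of $K$ and (C2), each selected group has a factor $v=v_i\cdots v_j$ that $\gamma$-covers an idempotent of $\Mon_h$. This idempotent is absorbing. So, whatever its state before $v$, the run is in $\ran D_v$ after $v$ with probability at least $\gamma$. It is then settled, by Lemma~\ref{lem:quiet}. Hence it enters the $l$th selected group unsettled with probability at most $(1-\gamma)^{l-1}$, and the expectation is at most $\sum_{l\geq1}A(1-\gamma)^{l-1}=A/\gamma$.
\end{proof}

Blocks can be arbitrarily long, so (C1) gives no uniform value of $\gamma$. The monoids $\Mon_h$ supply one, at the price of one more level of nesting each time the width drops.

\begin{lem}\label{lem:bounded}
Let $1\leq k\leq s$, and if $k<s$ assume that $\Mon_{s-k-1}$ is tame. There are $A_k\geq0$ and $c_k>0$ such that every word $w$ of width at least $k$ satisfies $t(q,w)\leq A_k$ for all $q$, and $c_k$-covers a profile in $\Mon_{s-k}$. In particular, if $\Mon_{s-2}$ is tame, then $r_\cB$ is bounded.
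\end{lem}
\begin{proof}
We use downward induction on $k$. For $k=s$ take $A_s=0$ and $c_s=1$. Let $k<s$, and put $h=s-k-1$ and $c=xc_{k+1}$. A block is a word of width larger than $k$ followed by a letter, so it $c$-covers a profile in $\Mon_h$. Every piece $g$ has $t(q,g)\leq K(A_{k+1}+1)$. Applying Lemma~\ref{lem:groups} to all the groups, and adding the remainder, we can take
\[ A_k=K(A_{k+1}+1)(c^{-K}+1). \]

We now show that $c_k=c^K$ works. If $w$ has no group, then it $c^K$-covers a profile in $\Mon_h$ by (C2). Otherwise, the choice of $K$, applied to the first group, gives a factorization $w=w_1vw_2$ with the following properties. The words $w_1$ and $v$ consist of $i\geq0$ and $j\geq1$ blocks, where $i+j\leq K$. The word $w_1$ $c^i$-covers some $\pi\in\Mon_h$. The word $v$ $c^j$-covers an idempotent $e\in\Mon_h$, which is absorbing.

By Lemma~\ref{lem:quiet}, the run on $w_2$ from any state of $\ran D_v$ does not toss. Therefore $vw_2$ $c^j$-covers $e^\sharp[w_2]$, regardless of the length of $w_2$. So $w$ $c^K$-covers $\pi e^\sharp[w_2]\in\Mon_{h+1}$.

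The last assertion is the case $k=1$, since all words then have width at least $1$.
\end{proof}

If only $\Mon_0$ is known to be tame, we use (C1) on the groups of logarithmic length and the induction hypothesis on the others. Each drop in width now costs one more logarithm.

\begin{lem}\label{lem:sublinear}
If $\Mon_0$ is tame, then $r_\cB(n)=O(n/\log^{(s-2)}n)$.
\end{lem}
\begin{proof}
Let $f_k(n)$ be the maximum of $t(q,w)$ over all states $q$ and all words $w$ with $|w|\leq n$ and $\wid(w)\geq k$. We show that
\[ f_k(n)=O\bigl(n/\log^{(s-1-k)}n\bigr)\qquad\text{for }k=s-1,\ldots,1. \]
This suffices, since $r_\cB\leq f_1$. For $k=s-1$ the assertion is that $f_{s-1}$ is bounded, and this holds by Lemma~\ref{lem:bounded}.

Let $k<s-1$ and $j=s-2-k$, and suppose that $f_{k+1}(n)\leq An/\log^{(j)}n$ for all $n\geq1$. Let $n$ be large, $|w|\leq n$ and $\wid(w)\geq k$. Define $\ell$ by $x^\ell=n^{-1/2}$, so that $\ell=\Theta(\log n)$. A piece $g$ longer than $\ell$ satisfies
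\[ t(q,g)\leq K\bigl(f_{k+1}(|g|)+1\bigr)\leq K(A+1)\frac{|g|}{\log^{(j)}\ell}. \]
These pieces therefore contribute $O(n/\log^{(j+1)}n)$ in total. By (C1), Lemma~\ref{lem:groups} applies to the groups of length at most $\ell$, with $h=0$ and $\gamma=n^{-1/2}$. They contribute at most $\ell\sqrt n$. A remainder of length at most $\ell$ contributes at most $\ell$. The sum is $O(n/\log^{(j+1)}n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\Mon_0$ is not tame, then $\cB$ is linear by Lemma~\ref{lem:lower}. If $\Mon_{s-2}$ is tame, then $\cB$ is bounded by Lemma~\ref{lem:bounded}. In the remaining case $s\geq3$, and $\cB$ is intermediate by Lemmas~\ref{lem:lower} and~\ref{lem:sublinear}. The three growth conditions exclude each other. The reachable states and the monoids are determined by $q_0$ and the sets $\post(q,a)$.
\end{proof}

\begin{cor}\label{cor:finite}
A PBA is bounded iff on every infinite input it almost surely tosses finitely often.
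\end{cor}
\begin{proof}
If it is bounded, the total number of tosses on any input has finite expectation. If it is not, then $\Mon_{s-2}$ is not tame and Lemma~\ref{lem:lower} applies.
\end{proof}

\subsection{Optimality}

We define two families of FPMs. For $k\geq1$, each of the two automata has $k+2$ states and $k+1$ letters.

The automaton $\cP_k$ has states $p_0,\ldots,p_k$ and a reject state $q_r$. It starts in $p_k$, and its letters are $a_1,\ldots,a_k,b$.
\begin{itemize}
\item The letter $a_j$ sends $p_j$ to $p_j$ or $p_{j-1}$, each with probability $\frac12$. It sends $p_i$ to $q_r$ for $1\leq i<j$, and fixes all other states.
\item The letter $b$ sends $p_0$ to $p_k$, and all other states to $q_r$.
\end{itemize}
For $k=1$ this is the transition structure of the non-regular example in \cite{BG05}. The nesting for larger $k$ is in the style of examples for distance automata \cite{Sim90,Kir05}.

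The automaton $\cI_k$ has states $p,z_0,\ldots,z_k$. It starts in $p$, and $z_k$ is its reject state. Its alphabet is $\Sigma_k$, where $\Sigma_j=\{a_0,\ldots,a_j\}$.
\begin{itemize}
\item The letter $a_j$ sends $p$ to $p$ or $z_j$, each with probability $\frac12$. It sends $z_i$ to $p$ for $i<j$, and fixes $z_i$ for $i\geq j$.
\end{itemize}

\begin{thm}\label{thm:sharp}
For every $k\geq1$, $r_{\cP_k}(n)=\Theta(n/(\log n)^k)$ and $r_{\cI_k}(n)=\Theta(n/\log^{(k)}n)$.
\end{thm}
\begin{proof}
{\bf(Lower bound for $\cP_k$.)}
Let $W_0(m)=\varepsilon$ and $W_j(m)=(a_jW_{j-1}(m))^m$, so that $|W_j(m)|=\Theta(m^j)$ for $j\geq1$. We have
\begin{equation}\label{eq:W}
\delta_{W_j(m)}(p_j,p_0)\geq1-j2^{-m}.
\end{equation}
Indeed, $W_{j-1}(m)$ fixes $p_j$. So, except with probability $2^{-m}$, some $a_j$ moves the run to $p_{j-1}$. By induction, except with probability $(j-1)2^{-m}$, the next copy of $W_{j-1}(m)$ takes it to $p_0$, where it stays.

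Take $m=\lceil\log(2kn)\rceil$, and repeat $W_k(m)b$ as often as fits in length $n$. With probability at least $\frac12$, all $\Omega(n/m^k)$ repetitions start in $p_k$, and hence start with a toss.

\medskip\noindent{\bf(Upper bound for $\cP_k$.)}
We first show that words of this length are necessary.
\begin{claim}
Let $1\leq j\leq k$ and $m\geq1$. If $u\in\{a_1,\ldots,a_k\}^*$ and $|u|\leq m^j$, then $\delta_u(p_j,p_0)\leq1-2^{-jm}$.
\end{claim}
\noindent{\bf Proof of the claim:}
We use induction on $j$. Suppose that $a_j$ occurs at most $m$ times in $u$, as it must if $j=1$. With probability at least $2^{-m}$ no toss moves the run out of $p_j$, and then it ends in $p_j$ or $q_r$.

Otherwise, for some $i\leq m$, the factor $u'$ strictly between the $i$th and $(i+1)$st occurrences of $a_j$ has length at most $m^{j-1}$. With probability at least $2^{-i}$ the run is in $p_{j-1}$ or $q_r$ just before $u'$. Given this, by induction, it is in $\{p_1,\ldots,p_{j-1},q_r\}$ just after $u'$ with probability at least $2^{-(j-1)m}$. The next $a_j$ sends all these states to $q_r$. {\bf(End of the claim.)}

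Cut an input of length at most $n$ after each $b$, and call the parts \emph{rounds}. A round starts in $p_k$ or $q_r$. It contains at most $2k$ tosses in expectation, because each toss lowers the index of the state with probability $\frac12$. Let $n$ be large and $m=\lfloor(\log n)/(2k)\rfloor$. By the claim, a round $ub$ with $|u|\leq m^k$ leads to $q_r$ with probability at least $n^{-1/2}$. There are at most $n/m^k+1$ other rounds. So the expected number of rounds that start outside $q_r$ is at most
\begin{equation}\label{eq:rounds}
\sqrt n+n/m^k+1=O(n/(\log n)^k).
\end{equation}

\medskip\noindent{\bf(Upper bound for $\cI_k$.)}
By Lemma~\ref{lem:sublinear} it suffices to show that $\Mon_0$ is tame. Suppose that an idempotent $[u]$ has a trap $C$, and let $a_j$ be the letter of largest index in $u$. A run on $u$ from a state of $C$ tosses, so it visits $p$. On the input $uu$, it can then stay in $p$ until the next $a_j$ and move to $z_j$. Every letter of $u$ fixes $z_j$. Hence $z_j\in C$ and $D_u(z_j)$ is defined, a contradiction.

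\medskip\noindent{\bf(Lower bound for $\cI_k$.)}
Write $F(y)=\delta_y(p,p)$. Then
\begin{equation}\label{eq:F}
F(yy')\geq F(y)F(y'),\qquad F(ya_0^ma_j)\geq1-2^{-m}\ \text{ if } 1\leq j\leq k\text{ and }y\in\Sigma_{j-1}^*.
\end{equation}
The second inequality holds because, after $ya_0^m$, the run is in one of $z_0,\ldots,z_{j-1}$ except with probability at most $2^{-m}$.

Let $\rho_j(n)$ be the maximum of $t(p,y)$ over $y\in\Sigma_j^*$ with $|y|\leq n$. We show by induction that $\rho_j(n)=\Omega(n/\log^{(j)}n)$. For $j=0$ this holds because $\rho_0(n)\geq1$. For $j\geq1$, put $m=\lceil\log(2n)\rceil$ and let $y$ attain $\rho_{j-1}(m)$. Repeat $ya_0^ma_j$ exactly $\lfloor n/(2m+1)\rfloor$ times. By \eqref{eq:F}, each repetition starts in $p$ with probability at least $\frac12$. Hence
\[ \rho_j(n)=\Omega\Bigl(\frac nm\,\rho_{j-1}(m)\Bigr)=\Omega\bigl(n/\log^{(j-1)}m\bigr)=\Omega\bigl(n/\log^{(j)}n\bigr).\qedhere \]
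\end{proof}

\section{PBAs with limited randomness}\label{sec:limited}

We now turn from individual automata to the languages that can be recognized with a given amount of randomness, and then to decision problems.

\subsection{Expressiveness}

We prove two results.
\begin{itemize}
\item Below the intermediate range, only $\omega$-regular languages are recognized (Theorem~\ref{thm:regular}).
\item Each rate in Theorem~\ref{thm:sharp}, and the linear rate, is the exact cost of some language (Theorem~\ref{thm:hierarchy}).
\end{itemize}

\begin{thm}\label{thm:regular}
If $\cB$ has $s$ states and $r_\cB(n)=o(n/(\log n)^{s-2})$, then $\cL_{>0}(\cB)$ and $\cL_{=1}(\cB)$ are $\omega$-regular.
\end{thm}
\begin{proof}
By Theorem~\ref{thm:main}, $\cB$ is bounded. The rest follows the argument of \cite{CSV11,LP20}. On an input $\alpha$, the runs with finitely many tosses have total measure $1$ by Corollary~\ref{cor:finite}, and each of them has positive probability. So $\alpha\in\cL_{>0}(\cB)$ iff one of these runs is accepting, and $\alpha\notin\cL_{=1}(\cB)$ iff one of them is rejecting. A nondeterministic B\"uchi automaton checks the first condition by guessing a run and a position after its last toss, and then looking for infinitely many final states. For the second condition it guesses a run and a position after which there is neither a toss nor a final state.
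\end{proof}

A hierarchical PBA is bounded, since each toss raises the level with probability at least $x$. Proposition~\ref{prop:csv} therefore gives the following characterization.

\begin{cor}
Let $0<\epsilon\leq1$. The PBAs with randomness $O(n^{1-\epsilon})$ recognize exactly the $\omega$-regular languages under the probable semantics, and exactly the languages of finite deterministic B\"uchi automata under the almost-sure semantics.
\end{cor}

Theorem~\ref{thm:sharp} leaves open whether a larger automaton could recognize the language of $\cP_k$ or $\cI_k$ with fewer tosses. We show that none can.

\begin{thm}\label{thm:hierarchy}
Let $g(n)$ be $n/(\log n)^k$ or $n/\log^{(k)}n$ with $k\geq1$, or let $g(n)=n$. There is an FPM $\cM$ with $r_\cM=\Theta(g)$ whose language $\sL=\cL_{>0}(\cM)$ has the following property. Every PBA $\cB$ with $\cL_{>0}(\cB)=\sL$ or $\cL_{=1}(\cB)=\Sigma^\omega\setminus\sL$ satisfies $r_\cB=\Omega(g)$.
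\end{thm}

If we make the reject state of $\cM$ its only final state, we obtain a PBA with the same randomness whose almost-sure language is $\Sigma^\omega\setminus\sL$. So the theorem gives matching bounds under both semantics.

The three cases are proved in Lemmas~\ref{lem:langP}, \ref{lem:langlin} and~\ref{lem:langI}. In these proofs $\cB$ is as in the theorem and has $s$ states, all reachable. The symbols $\delta$, $t$, $D$ and $\Mon_h$ refer to $\cB$. If $\cL_{>0}(\cB)=\sL$, we call the accepting runs of $\cB$ \emph{good}; otherwise we call its rejecting runs good. In both cases, $\alpha\in\sL$ iff the good runs on $\alpha$ have positive probability, and goodness depends only on the set of states visited infinitely often.

\begin{lem}\label{lem:langP}
If $\cM=\cP_k$, then $r_\cB(n)=\Omega(n/(\log n)^k)$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:lower} it suffices to show that $\Mon_k$ is not tame. Suppose that it is tame, and choose $\nu$ so that the $\nu$th power of every profile is idempotent.

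For each $j\leq k$ there are $\pi_j\in\Mon_j$ and $c>0$ such that $W_j(\nu m)$ $c$-covers $\pi_j$ for all $m\geq1$. For $j=0$ take $[\varepsilon]$. For $j\geq1$, the word $(a_jW_{j-1}(\nu m))^\nu$ covers the absorbing idempotent $e=([a_j]\pi_{j-1})^\nu$, with a constant independent of $m$. Its $m$th power is $W_j(\nu m)$, so by (C3) we can take $\pi_j=e^\sharp$. It follows that the words
\[ U_m=(W_k(\nu m)\,b)^\nu \]
all cover one absorbing idempotent $(M,D)\in\Mon_k$, with a common constant.

By \eqref{eq:W}, the word $U_kU_{k+1}\cdots$ belongs to $\sL$. On this word, almost every run of $\cB$ is in some state $q\in\ran D$ at the end of some $U_i$. From then on it goes from $q$ to $q$ on each $U_m$ without tossing. Fix a good run of this form. If good means accepting, choose $m>i$ such that this cycle on $U_m$ visits a final state. If good means rejecting, choose $m>i$ such that it does not. Then $\cB$ has a good run of positive probability on $U_k\cdots U_iU_m^\omega$. But this word is not in $\sL$, because each copy of $U_m$ sends $\cP_k$ from $p_k$ to $q_r$ with a fixed positive probability.
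\end{proof}

For the other two cases we need a pumping lemma that tolerates infinitely many tosses. Let $d=s!$, and let $X$ be the set of states of $\cB$ on which $D_{a_0^d}$ is undefined. From a state outside $X$, the run on $a_0^\omega$ never tosses, and it closes a cycle within $s$ steps. The length of the cycle divides $d$. So, from such a state, the last state and the set of visited states on $a_0^{dm}$ are the same for all $m\geq1$.

\begin{lem}\label{lem:pump}
Suppose that $\sum_i\max_q\delta_{y_i}(q,X)<\infty$ and that $y_1a_0^{d}y_2a_0^{2d}y_3a_0^{3d}\cdots\in\sL$. Then, for some $i_0$, the word obtained by replacing $a_0^{id}$ with $a_0^d$ for all $i\geq i_0$ is also in $\sL$.
\end{lem}
\begin{proof}
By the Borel--Cantelli lemma, almost every run is outside $X$ at the end of all but finitely many $y_i$. Hence there is an $i_0$ such that, with positive probability, the run is good and is outside $X$ at the end of $y_i$ for all $i\geq i_0$. In such a run, shorten the toss-free stretch on $a_0^{id}$ to the stretch on $a_0^d$, for all $i\geq i_0$. This gives a run on the new word. The correspondence preserves probabilities and the set of states visited infinitely often.
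\end{proof}

\begin{lem}\label{lem:langlin}
Let $\cM$ be $\cI_1$ with an extra letter $b$ that sends $p$ and $z_0$ to $p$ and fixes $z_1$. Then $r_\cB(n)=\Omega(n)$. In particular, $r_\cM(n)=\Theta(n)$.
\end{lem}
\begin{proof}
Suppose that $\Mon_0$ is tame. Choose $y\in\{a_0,b\}^*$ whose width for $\cB$ is least among such words. By appending $b$ and taking a power, we may assume that $y$ ends in $b$ and that $[y]$ is idempotent. Lemma~\ref{lem:quiet}, applied to $ya_0^d$, shows that $\ran D_y$ is disjoint from $X$. By (C1) and (C3), the words $y_i=a_1y^i$ satisfy the summability condition of Lemma~\ref{lem:pump}.

After $y_i$, a run of $\cM$ that has not been rejected is in $p$. From $p$, the word $a_0^ma_1$ causes rejection with probability exactly $2^{-m-1}$, and only $a_1$ can cause rejection. So $y_1a_0^dy_2a_0^{2d}\cdots$ is in $\sL$, while none of its shortened versions is. This contradicts Lemma~\ref{lem:pump}. Hence $\Mon_0$ is not tame, and Lemma~\ref{lem:lower} applies.
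\end{proof}

\begin{lem}\label{lem:langI}
If $\cM=\cI_k$, then $r_\cB(n)=\Omega(n/\log^{(k)}n)$.
\end{lem}
\begin{proof}
We keep the notation $F(y)$ for the probability that $\cI_k$ goes from $p$ to $p$ on $y$. Call a set $S$ of states of $\cB$ \emph{$j$-alert} if there is an $\epsilon\in(0,1)$ such that
\[ y\in\Sigma_j^*\text{ and }F(y)\geq1-\epsilon\quad\Longrightarrow\quad\delta_y(q,X)\geq\epsilon\text{ for some }q\in S. \]
Informally, whenever $\cI_k$ is nearly sure to toss on the letter $a_0$, the automaton $\cB$ has a definite chance of tossing on $a_0^d$.

The set $Q$ is $k$-alert. Otherwise there are words $y_1,y_2,\ldots$ with $F(y_i)\geq1-2^{-i}$ and $\delta_{y_i}(q,X)<2^{-i}$ for all $q$. By \eqref{eq:F} we have $F(y_ia_0^{id}a_k)\geq(1-2^{-i})^2$, so
\[ (y_1a_0^{d}a_k)(y_2a_0^{2d}a_k)(y_3a_0^{3d}a_k)\cdots\in\sL. \]
After each $a_k$, the automaton $\cI_k$ is in $p$ or $z_k$. The shortened factor $y_ia_0^da_k$ leads from $p$ to $z_k$ with probability at least $2^{-d-2}$. So no shortened version of this word is in $\sL$. This contradicts Lemma~\ref{lem:pump}, applied to $y_1,a_ky_2,a_ky_3,\ldots$.

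Every state of $\cB$ is reached by a word of length at most $s$ with probability at least $x^s$. The lemma therefore follows from the next claim, with $j=k$ and $S=Q$.

\begin{claim}
If $S$ is $j$-alert, then $\max\{t(q,y)\mid q\in S,\ y\in\Sigma_j^*,\ |y|\leq n\}=\Omega(n/\log^{(j)}n)$.
\end{claim}
\noindent{\bf Proof of the claim:}
We use induction on $j$. For $j=0$, taking $y=\varepsilon$ shows that $S$ meets $X$. So the maximum is at least $1$ for $n\geq d$.

Let $j\geq1$. The period of every recurrent class of $\delta_{a_0}$ divides $d$. Hence $\delta_{a_0}^{dm}$ converges to a stochastic matrix $\Lambda$, with error $O(\theta^m)$ for some $\theta\in(0,1)$. For $y\in\Sigma_{j-1}^*$ put
\[ \langle y\rangle_m=y\,a_0^{dm}a_j,\qquad E_y=\delta_y\Lambda\delta_{a_j}. \]
All these matrices are stochastic. Using also \eqref{eq:F}, we have, uniformly in $y$,
\begin{equation}\label{eq:approx}
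\delta_{\langle y\rangle_m}=E_y+O(\theta^m),\qquad F(\langle y\rangle_m)\geq1-2^{-m}.
\end{equation}
Let $G$ be the graph on $Q$ with an edge from $q$ to $q'$ whenever $E_y(q,q')>0$ for some $y$. Let $S'$ be the union of the bottom strongly connected components of $G$ that are reachable from $S$.

We first show that $S'$ is $(j-1)$-alert. Let $\epsilon$ witness that $S$ is $j$-alert. Choose finitely many matrices $E_y$ that account for all the edges of $G$. Their average is a Markov chain with graph $G$, which almost surely enters $S'$ from every state of $S$. Its powers are averages of products of matrices $E_y$. So some product $E=E_{y_1}\cdots E_{y_l}$ has $\sum_{q\in S}E(q,Q\setminus S')\leq\epsilon/4$. By \eqref{eq:approx}, for large $m$ the word $u=\langle y_1\rangle_m\cdots\langle y_l\rangle_m$ satisfies
\[ F(u)\geq1-\epsilon/2\quad\text{and}\quad\delta_u(q,S')\geq1-\epsilon/2\ \text{ for all }q\in S. \]
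Now let $y\in\Sigma_{j-1}^*$ and $F(y)\geq1-\epsilon/2$. Then $F(uy)\geq1-\epsilon$, so for some $q\in S$
\[ \epsilon\leq\delta_{uy}(q,X)\leq\epsilon/2+\max_{q'\in S'}\delta_y(q',X). \]
Thus $\epsilon/2$ witnesses that $S'$ is $(j-1)$-alert.

Next, for each pair $q,q'$ such that $q'$ is reachable from $q$ in $G$, fix a path and words $y_1,\ldots,y_l$ witnessing its edges. Put $u_m^{q,q'}=\langle y_1\rangle_m\cdots\langle y_l\rangle_m$. This word has length $O(m)$. By \eqref{eq:approx} there is a $\gamma>0$ such that, for all these pairs and all large $m$, it leads from $q$ to $q'$ with probability at least $\gamma$.

Given a large $n$, choose $m=\Theta(\log n)$ with $\theta^m\leq n^{-2}$. The induction hypothesis gives $\hat q\in S'$ and $\hat y\in\Sigma_{j-1}^*$ with $|\hat y|\leq m$ and $t(\hat q,\hat y)=\Omega(m/\log^{(j-1)}m)$. Let $C$ be the component of $\hat q$. Start in a state $q\in S$ from which $\hat q$ is reachable in $G$, and read $u_m^{q,\hat q}$. The probability of being in $C$ is now at least $\gamma$. Extend the input in rounds. In each round, let $q'$ be the state of $C$ that is most probable after the input built so far, and append $u_m^{q',\hat q}\langle\hat y\rangle_m$.

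A round has length $O(m)$, so $\Omega(n/m)$ rounds fit in length $n$. No edge of $G$ leaves $C$. By \eqref{eq:approx}, each round therefore lowers the probability of being in $C$ by at most $O(\theta^m)$, and this probability is at least $\gamma/2$ at the start of every round. So each round contributes at least $\frac{\gamma^2}{2s}\,t(\hat q,\hat y)$ expected tosses. The total is $\Omega(n/\log^{(j-1)}m)=\Omega(n/\log^{(j)}n)$. {\bf(End of the claim.)}
\end{proof}

Together with Theorem~\ref{thm:sharp}, these lemmas prove Theorem~\ref{thm:hierarchy}.

\subsection{Decision problems}

In this subsection all automata are rational, and the alphabet is part of the input.

\begin{thm}\label{thm:pspace}
The problems of deciding whether a rational PBA is bounded, whether it is intermediate, and whether it is linear are each PSPACE-complete.
\end{thm}
\begin{proof}
{\bf(Upper bounds.)}
Remove the unreachable states; we may assume that $s\geq2$ remain. It suffices to test whether $\Mon_0$ and $\Mon_{s-2}$ are tame. The monoid $\Mon_h$ is generated by the profiles of the letters and, if $h\geq1$, the profiles $e^\sharp$ for absorbing idempotents $e\in\Mon_{h-1}$. A nondeterministic procedure can produce any element of $\Mon_h$ by guessing generators one at a time and storing only their running product. To use a generator $e^\sharp$, it produces $e$ by a recursive call and checks that $e$ is an absorbing idempotent. The recursion has depth at most $s$ and stores $O(s^2)$ bits at each level. So a non-absorbing idempotent can be found in nondeterministic polynomial space, and Savitch's theorem applies.

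\medskip\noindent{\bf(Lower bounds.)}
It is PSPACE-complete to decide whether $l\geq2$ given complete deterministic finite automata accept a common word \cite{Koz77}. Take their disjoint union, and add an initial state $q_0$, a sink and a letter $\#$. On $\#$, the state $q_0$ and every final state move to one of the $l$ original initial states, chosen uniformly. All unspecified transitions go to the sink.

If $w$ is a common word, the input $(\#w)^\omega$ shows that this PBA is linear. If there is no common word, every toss is the last one with probability at least $1/l$, so the PBA is bounded. This proves hardness of the first and third problems. For the second, let a new initial state choose by a fair coin between this PBA and $\cI_1$. The two use disjoint alphabets, and each ignores the letters of the other. The result is intermediate iff there is no common word.
\end{proof}

The proof of Theorem~\ref{thm:regular} is effective, so emptiness is decidable for bounded PBAs. To see that this does not extend to any of the rates $n/(\log n)^k$, we use $\cP_k$ to slow down an arbitrary automaton.

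\begin{notation}
Let $\cB$ be an automaton over an alphabet $\Sigma$ disjoint from $\{a_1,\ldots,a_k\}$. The automaton $\cB^{[k]}$ runs $\cB$ and $\cP_k$ independently, over the union of these two alphabets. The copy of $\cB$ ignores the letters $a_j$, and the copy of $\cP_k$ reads every letter of $\Sigma$ as $b$. All states in which $\cP_k$ has rejected are merged into one sink. Each round of $\cP_k$ gains at most one toss, so \eqref{eq:rounds} shows that $\cB^{[k]}$ has randomness $O(n/(\log n)^k)$.
\end{notation}

\begin{prop}
For every $k\geq1$, emptiness of $\cL_{>0}(\cB)$ is $\mathbf\Sigma^0_2$-hard for rational PBAs with $r_\cB(n)=O(n/(\log n)^k)$.
\end{prop}
\begin{proof}
Given any rational PBA $\cB$, let $\cB^{[k]}$ also remember, outside the sink, whether the last letter was in $\Sigma$. Declare a state final if this is so and the copy of $\cB$ is in a final state. If $\cB^{[k]}$ accepts a word with positive probability, then its letters from $\Sigma$ form an infinite word in $\cL_{>0}(\cB)$. Conversely, if $\sigma_1\sigma_2\cdots\in\cL_{>0}(\cB)$, then $W_k(k+1)\,\sigma_1\,W_k(k+2)\,\sigma_2\cdots\in\cL_{>0}(\cB^{[k]})$, by \eqref{eq:W} and independence. Now apply Proposition~\ref{prop:csv}.
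\end{proof}

Our last result limits how far Theorem~\ref{thm:pspace} can be refined. Its proof combines a hidden fair bit, as in the undecidability of the value~1 problem \cite{GO10}, with amplification by monotone formulas \cite{Val84,BV10}.

\begin{thm}
It is undecidable whether a given intermediate rational PBA $\cB$ satisfies $r_\cB(n)=O(n/\log n)$.
\end{thm}
\begin{proof}
Let $\cA$ be a rational probabilistic automaton on finite words over $\Gamma$. It is undecidable whether $\cA$ accepts some word with probability greater than $\frac12$ \cite{Paz71,GO10}. Call $\cA$ \emph{positive} if it does. We construct an intermediate $\cB$ such that $r_\cB(n)=\Omega(n/\log\log n)$ if $\cA$ is positive, and $r_\cB(n)=O(n/\log n)$ otherwise.

We first build an automaton $\cT$ on finite words over $\Gamma\cup\{\#_1,\#_2,\#_3\}$. It starts with a fair \emph{secret} bit, a copy of $\cA$, and three bits $(\xi_1,\xi_2,\xi_3)=(1,0,1)$. It passes the letters of $\Gamma$ to $\cA$, and treats the other letters as follows.
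\begin{itemize}
\item On $\#_1$ it draws a \emph{sample}. If the secret is $0$, the sample is a fresh fair bit. If the secret is $1$, the sample is $1$ exactly when $\cA$ is in a final state. It replaces $\xi_1$ by its conjunction with the sample, and restarts $\cA$.
\item On $\#_2$ it sets $\xi_2:=\xi_2\vee\xi_1$ and then $\xi_1:=1$.
\item On $\#_3$ it sets $\xi_3:=\xi_3\wedge\xi_2$ and then $\xi_2:=0$.
\end{itemize}
It accepts if $\xi_3$ equals the secret.

\begin{claim}
If $\cA$ is not positive, then $\cT$ accepts every word with probability at most $\frac12$. If $\cA$ is positive, there are words $T_m$, of length polynomial in $m$, that $\cT$ accepts with probability at least $1-2^{-m}$.
\end{claim}
\noindent{\bf Proof of the claim:}
For a fixed input, the last value of $\xi_3$ is a monotone function of the samples, and these are independent given the secret. If $\cA$ is not positive, then $\xi_3=1$ is no more likely under secret $1$ than under secret $0$. This gives the first assertion.

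Suppose that $\cA$ accepts $w$ with probability $\beta>\frac12$. Let $l$ be the least integer with $(2\beta)^l\geq4m$, and put
\[ T_m=\Bigl(\bigl((w\#_1)^l\,\#_2\bigr)^{2^{l-1}}\#_3\Bigr)^m. \]
Its length is polynomial in $m$. On this word, $\xi_3$ is a conjunction of $m$ disjunctions, which are independent given the secret. Under secret $0$, each is true with probability at most $\frac12$, so the error is at most $2^{-m}$. Under secret $1$, each is false with probability $(1-\beta^l)^{2^{l-1}}\leq\exp(-2m)$, so the error is at most $m\exp(-2m)\leq2^{-m}$. {\bf(End of the claim.)}

The automaton $\cB$ has two parts, $\cI_1$ and $\cT^{[1]}$, and starts in the state $p$ of $\cI_1$. We rename the letter $a_1$ of $\cT^{[1]}$ to $a$, so that the two alphabets are disjoint. Below, ``the sink'' means the sink of $\cT^{[1]}$. There are two new letters. The letter $\mathsf{in}$ sends all three states of $\cI_1$ to the initial distribution of $\cT^{[1]}$. The letter $\mathsf{out}$ sends to $p$ those states of $\cT^{[1]}$ in which $\cT$ accepts and $\cP_1$ is in $p_0$. All unspecified transitions go to the sink. Each part on its own has randomness $O(n/\log n)$.

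We check that $\cB$ is intermediate. It is unbounded, because $\cI_1$ is. If it were linear, some idempotent $[u]$ would have a trap $C$ of reachable states. All runs from $C$ on $u^\omega$ would then avoid the sink and toss in every copy of $u$. The word $u$ cannot contain $\mathsf{in}$: after this letter, $\cP_1$ may stay in $p_1$ until the next letter other than $a$, which leads to the sink. Nor can it contain $\mathsf{out}$, since without $\mathsf{in}$ a second $\mathsf{out}$ leads to the sink. So these runs stay inside one part, contradicting the bound for that part.

Suppose that $\cA$ is not positive. A visit to $\cT^{[1]}$ then returns to $p$ with probability at most $\frac12$. So on any input of length $n$, the $i$th visit to either part takes place with probability at most $2^{1-i}$. Given that it takes place, it contributes $O(n/\log n)$ expected tosses. Hence $r_\cB(n)=O(n/\log n)$.

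Suppose that $\cA$ is positive, and let $m=\lceil\log n\rceil$. Obtain $V$ from $\mathsf{in}\,T_m\,\mathsf{out}$ by inserting $a^m$ before every letter except the first. Its length $\ell$ is polynomial in $m$. From any state of $\cI_1$, it leads to $p$ with probability at least $1-(|T_m|+2)2^{-m}\geq1-\ell/n$. By Theorem~\ref{thm:sharp} there is a word $y$ of length at most $\ell$ on which $\cI_1$ makes $\Omega(\ell/\log\ell)$ expected tosses. Repeat $yV$ exactly $\lfloor n/(2\ell)\rfloor$ times. Each repetition starts in $p$ with probability at least $\frac12$, so $r_\cB(n)=\Omega(n/\log\ell)=\Omega(n/\log\log n)$.
\end{proof}

\section{Conclusions}\label{sec:conc}

The worst-case expected number of tosses of a PBA is either bounded or within a polylogarithmic factor of linear. If it is sublinear, it falls short of linear by at least an iterated logarithm. We determined both gaps exactly in terms of the number of states, and showed that the extreme rates are inherent in particular languages. Several questions remain. We have not described all the rates that occur inside the intermediate range. Our extremal automata use $s-1$ letters, and the best bounds over a fixed alphabet may be different. It would also be interesting to know whether similar gaps exist for probabilistic automata with a counter or a stack.

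\end{document}
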